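# A Counting Proof that Interpose PUF is PAC Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chatterjee, Mukhopadhyay and Hazra that Interpose PUF with discretized delays can be PAC learned from polynomially many challenge response pairs. The proof counts hypotheses and applies a union bound. It holds for every challenge distribution and an unknown interpose position. Error $\epsilon$ is reached with a sample size linear in the number of stages and in the number of arbiter chains. Error within $\epsilon$ of the noise level of a random interpose bit is reached with a sample size independent of the upper layer. Both learners use exhaustive search. For a fixed number of chains, we also obtain polynomial running time if the learner may choose challenges.

## 1 Introduction

A Physically Unclonable Function (PUF) lets a chip authenticate itself through its manufacturing variations instead of a stored key. This protection is lost once an observer can predict new responses from recorded challenge response pairs (CRPs). Ganji, Tajik and Seifert analysed this threat in the PAC model for Arbiter PUFs [5] and XOR Arbiter PUFs [6]. Interpose PUF (iPUF) [3] was designed to resist modelling, and was later attacked experimentally [4].

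Chatterjee, Mukhopadhyay and Hazra [1] stated that iPUF is PAC learnable, and later treated its variants [2]. Their argument combines a tensor representation as a Linear Threshold Function (LTF), a bias formula, the piling-up lemma, a classification noise model, the Perceptron mistake bound and an online-to-PAC conversion. A shorter standard route uses the VC dimension [9], as was done for XOR Arbiter PUFs in [7]. That route relies on Sauer's lemma and symmetrization, and the VC dimension of iPUF grows with its upper layer.

Our proof needs none of these tools. It uses two facts: an iPUF has a short description, and its lower layer determines the response whenever the interpose bit does not matter. The techniques are classical. The first part of the proof is the Occam argument of Blumer, Ehrenfeucht, Haussler and Warmuth [8]. The second adds greedy covering [9], decision lists [10] and hypotheses that may abstain [11]. Our contribution is to show that these suffice for the result of [1], with a smaller sample bound.

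## 2 Background

This section fixes the model of [1] and recalls the statement to be proved.

### 2.1 Physically Unclonable Functions

**Arbiter PUF.** For $x\in\{-1,1\}^d$, the parity vector $\phi(x)$ has entries $\phi_i(x)=x_i\cdots x_d$ for $i\le d$, and $\phi_{d+1}(x)=1$. Its first $d$ entries define a bijection of $\{-1,1\}^d$. An arbiter chain with $d$ stages computes $\operatorname{sgn}(w\cdot\phi(x))$, where $\operatorname{sgn}(0)=1$. As in [1, 5], delays are discretized: every weight is an integer in $[-2m,2m]$, for a known integer $m\ge1$.

**XOR Arbiter PUF.** A $k$-XOR PUF multiplies the outputs of $k$ chains on a common challenge.

**Interpose PUF.** A $(k_u,k_l)$-iPUF is specified by an upper $k_u$-XOR PUF $u$ with $n$ stages, a lower $k_l$-XOR PUF $g$ with $n+1$ stages, and a position $t\in\{1,\dots,n+1\}$. Write
$$g_t(c,s)=g(c_1,\dots,c_{t-1},s,c_t,\dots,c_n).$$
We call $g_t$ the *lower layer*. The response to $c\in\{-1,1\}^n$ is $f(c)=g_t(c,u(c))$.

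### 2.2 PAC Model

The learner knows $n,m,k_u,k_l$ and $\epsilon,\delta\in(0,1)$. It receives independent CRPs whose challenges follow an unknown distribution $D$. The *error* of a hypothesis is its probability of mispredicting a fresh response. Following [1, Section 2.3], a class is PAC learnable if polynomially many examples give error at most $\epsilon$ with probability at least $1-\delta$. This definition does not restrict running time.

Let $\eta$ be the probability that the interpose bit does not affect the response:
$$\eta=\Pr_{c\sim D}[g_t(c,1)=g_t(c,-1)].$$
Taking $1/2\le\eta\le1$, the main result of [1, Eq. (12)] is learnability from
$$O\!\left(\frac{\log(1/\delta)}{\epsilon(3\eta-1)}+\frac{m^2(n+2)^{k_l}}{\epsilon^3(3\eta-1)^3}\right)\tag{1}$$
CRPs. Two accuracy targets occur there. The definition asks for error $\epsilon$. The analysis, which treats the interpose bit as random, aims at error at most
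$$\frac{1-\eta}{2}+\frac{\epsilon(3\eta-1)}{2},\tag{2}$$
see [1, Eq. (11)]. We meet both targets.

## 3 PAC Learning of Interpose PUF

Put
$$B(k)=k(n+2)\ln(4m+1)+\ln(n+2).$$

**Theorem 1.** *Consider $(k_u,k_l)$-iPUFs with integer weights in $[-2m,2m]$ and unknown interpose position. There are learners with the following guarantees, each holding with probability at least $1-\delta$ for every target and every $D$.*

*(a) From $N\ge\frac1\epsilon\left(B(k_u+k_l)+\ln\frac1\delta\right)$ CRPs, the learner outputs an iPUF with error at most $\epsilon$.*

*(b) From $N\ge\frac{16}{\epsilon^2}B(k_l)+\frac4\epsilon\ln\frac1\delta$ CRPs, the learner outputs a randomized predictor with error at most $\frac{1-\eta}2+\epsilon$. Here the interpose bit may come from an upper layer of any size, or from a fresh coin toss for each CRP.*

Section 3.1 proves (a), and Sections 3.2 and 3.3 prove (b). We then compare the bounds with (1) and discuss running time.

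### 3.1 Counting Interpose PUFs

There are $n+1$ positions. Each chain has at most $n+2$ weights, and each weight takes $4m+1$ values. A position and $k$ chains can therefore be chosen in at most
$$(n+1)(4m+1)^{k(n+2)}\le e^{B(k)}-1\tag{3}$$
ways.

For (a), output any $(k_u,k_l)$-iPUF that agrees with all $N$ CRPs. One exists, namely the target. A fixed iPUF with error above $\epsilon$ agrees with all of them with probability at most $(1-\epsilon)^N$. By (3), the probability that any such iPUF does so is at most $e^{B(k_u+k_l)-\epsilon N}\le\delta$. This proves (a). ∎

### 3.2 Prediction without the interpose bit

To every possible lower layer $h$, with any position, associate the *candidate*
$$H(c)=\tfrac12\big(h(c,1)+h(c,-1)\big)\in\{-1,0,1\}.$$
We read the value $0$ as "undecided". Let $F$ be the candidate of the true lower layer. Every response $r$ to $c$ is one of $g_t(c,\pm1)$, so $F(c)$ is either $r$ or $0$. In particular, $\mathbb E[rF(c)]=\eta$.

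> **Algorithm 1**
>
> **Input:** $N$ CRPs.
>
> 1. Discard every candidate $H$ with $H(c)=-r$ for some input CRP $(c,r)$.
> 2. Set $G\equiv0$.
> 3. While some remaining $H$ satisfies $G(c)=0\ne H(c)$ on more than $\epsilon N/4$ input CRPs, redefine $G$ to equal $H$ at every challenge where $G$ is $0$.
>
> **Output:** the predictor that answers $G(c)$ if this is nonzero, and tosses a fair coin otherwise.

### 3.3 Estimation of the error

Say that $G$ *fails* on a CRP $(c,r)$ if $rG(c)<rF(c)$. This means that $G(c)=-r$ or $G(c)=0\ne F(c)$. On the input CRPs, the first case is excluded by step 1. Since $F$ is never discarded, the second case occurs at most $\epsilon N/4$ times when the algorithm stops.

Each round decides more than $\epsilon N/4$ further input CRPs, so there are fewer than $4/\epsilon$ rounds. The output is thus described by $\lfloor4/\epsilon\rfloor$ slots, each empty or holding a candidate. By (3), it belongs to a fixed family of at most $e^{4B(k_l)/\epsilon}$ functions.

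Fix a function in this family that fails on a random CRP with probability above $\epsilon$. Let $X$ count its failures on the input. Markov's inequality and independence give
$$\Pr[X\le\epsilon N/4]\le2^{\epsilon N/4}\,\mathbb E[2^{-X}]\le2^{\epsilon N/4}(1-\epsilon/2)^N\le e^{-\epsilon N/4}.$$
The algorithm therefore returns some such function with probability at most $e^{4B(k_l)/\epsilon-\epsilon N/4}\le\delta$. Otherwise its error is
$$\mathbb E\,\frac{1-rG(c)}2\le\mathbb E\,\frac{1-rF(c)}2+\Pr[G\text{ fails}]\le\frac{1-\eta}2+\epsilon.$$
This proves (b) and completes the proof of Theorem 1. ∎

### 3.4 Sample complexity

Apply Theorem 1 with accuracy $\epsilon/4$, which is at most $\epsilon(3\eta-1)/2$ when $\eta\ge1/2$. No estimate of $\eta$ is needed. We have
$$B(k)\le3m^2k(n+2)\qquad\text{and}\qquad k_l(n+2)\le(n+2)^{k_l}.$$
Hence part (b) attains the target (2) within the bound (1), for every $k_u$. Part (a) attains error $\epsilon$ within (1) whenever $k_u=O(k_l)$, and in particular for every fixed $k_u$. In both parts the dependence on $k_l$ improves from exponential to linear, and the dependence on $m$ from quadratic to logarithmic.

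**Dependence on $k_u$ is necessary in (a).** Let $m\ge n$ and $k_u\le2^n$. For a challenge $c'$, the chain
$$\operatorname{sgn}\Big(n-1-\sum_{i\le n}\phi_i(c')\phi_i(c)\Big)$$
equals $-1$ only at $c=c'$. A chain with zero weights is constantly $1$. Taking $g_t(c,s)=s\,\phi_t(c)$, we can therefore realize every labelling of $k_u$ given challenges.

Let $D$ be uniform on these challenges and choose the labels at random. A learner with at most $k_u/2$ CRPs has expected error at least $1/4$. A guarantee with $\epsilon=\delta=1/10$ would make it at most $1/5$. So (1) cannot give error $\epsilon$ uniformly in $k_u$.

**A single LTF as hypothesis.** Algorithm 1 returns a short list of lower layers. Each is an LTF in $\phi^{\otimes k_l}$, since
$$\prod_j\operatorname{sgn}(w_j\cdot\phi)=\operatorname{sgn}\prod_j(w_j\cdot\phi+\tfrac12).$$
One LTF with a random interpose bit also suffices, at the price of a further factor $1/\epsilon$ in the confidence term. Choose the candidate that minimizes the sample mean of $(1-rH(c))/2$. By Hoeffding's inequality [18], the mean of $N$ independent $[0,1]$ variables deviates from its expectation by more than $\epsilon/2$ with probability at most $2e^{-N\epsilon^2/2}$. With $N\ge2\epsilon^{-2}(B(k_l)+\ln(2/\delta))$, a union bound and comparison with $F$ give error at most $(1-\eta)/2+\epsilon$, with probability at least $1-\delta$.

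### 3.5 Running time

This section is not needed for Theorem 1. The learners above search exhaustively, whereas the conclusion of [1] describes its learning as efficient. If this is read as polynomial time from random CRPs alone, we do not prove it.

The Perceptron analysis in [1] does not establish it either. That analysis assumes a weight vector separating the noisy examples, and such a vector need not exist. Take $k_u=k_l=1$, $2\le t\le n$, $u(c)=\phi_1(c)$ and $g_t(c,s)=s\,\phi_t(c)$, so that $f=\phi_1\phi_t$. Once $s$ and the other parities are fixed, any LTF errs on one of the four values of $(\phi_1,\phi_t)$. Under uniform challenges, every LTF with a random interpose bit thus has error at least $1/4$.

There is also an obstacle that applies to all algorithms.

**Proposition 2.** *Suppose that $(1,1)$-iPUFs can be learned to error $\epsilon$ from random CRPs, under every distribution, in time $\mathrm{poly}(n,m,1/\epsilon,1/\delta)$. Then intersections of two halfspaces on $\{-1,1\}^d$ with polynomially bounded integer weights can be PAC learned in polynomial time.*

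*Proof.* Let the halfspaces be $a\cdot(z,1)\ge0$ and $b\cdot(z,1)\ge0$. Put $n=2d$, $t=d$ and $K=\|b\|_1+1$. Encode $z$ as the challenge $c$ with $\phi(c)=(1,\dots,1,z,1)$.

Give the upper chain the weights $(0,\dots,0,a)$, so that $s=\operatorname{sgn}(a\cdot(z,1))$. The lower chain has parity vector $(s,\dots,s,1,z,1)$. With weights $(0,\dots,0,K,-K,b)$ it outputs
$$\operatorname{sgn}\big(K(s-1)+b\cdot(z,1)\big),$$
which equals $1$ exactly on the intersection. All weights are polynomially bounded, and the encoding does not depend on $a$ or $b$. ∎

To our knowledge the latter problem is open. A quasipolynomial algorithm is known [14], and recent work on intersections of halfspaces includes [15, 16, 17].

An attacker who holds the device can choose challenges, and then polynomial time is possible. The next argument follows the automaton view of arbiter chains in [5] and the query learners of [12, 13].

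**Proposition 3.** *For fixed $k_u,k_l$, a learner with random CRPs and chosen challenges can learn a discretized iPUF to error $\epsilon$, with probability at least $1-\delta$ under every $D$, in time $\mathrm{poly}(n,m,1/\epsilon,\log(1/\delta))$.*

*Proof.* A chain can be evaluated from left to right. With $a_0=0$ and $a_i=(a_{i-1}+w_i)x_i$, we have $w\cdot\phi(x)=a_d+w_{d+1}$. Every $a_i$ is an integer of absolute value at most $2m(n+1)$. Track these values for the upper chains, and for the lower chains under both values of $s$. It follows that the prefixes $p$ of any given length induce at most
$$W=(4m(n+1)+1)^{k_u+2k_l}$$
different functions $v\mapsto f(pv)$.

Draw $N$ CRPs. The *signature* of a prefix $p$ of length $i$ is the list of values $f(p\,c_{i+1}\cdots c_n)$ over the sampled challenges $c$. It costs $N$ queries.

Build a layered decision diagram, starting from the empty prefix. To form the next layer, extend each current prefix by each bit and keep one extension per signature. Direct each edge to the kept prefix with the same signature as its extension. Label each prefix $p$ in layer $n$ by $f(p)$. Every layer has at most $W$ nodes, so at most $2nWN$ queries are made.

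If a sampled challenge $c$ follows the path $p_0,\dots,p_n$, equality of signatures shows that $f(p_i\,c_{i+1}\cdots c_n)$ does not depend on $i$. The diagram therefore agrees with the sample. Diagrams of width at most $W$ compute at most $2^WW^{2nW}$ functions. By the argument of Section 3.1, it suffices to take
$$N=\big\lceil(W+2nW\ln W+\ln(1/\delta))/\epsilon\big\rceil.\qquad∎$$

## 4 Conclusion

The PAC learnability of discretized Interpose PUF follows from counting its descriptions. Counting both layers gives arbitrarily small error. Counting short lists of lower layers gives the random-bit guarantee of [1] for an upper layer of any size. For a fixed number of chains, chosen challenges allow polynomial running time. Whether random CRPs alone allow it under every distribution remains open.
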